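\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand*{\abs}[1]{\left|#1\right|}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\est}{\widehat\theta_n(m)}
\newcommand{\sumk}{\sum_{k=0}^{N-1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Consistency and inconsistency of the drift parameter estimator for the
discretized fractional Ornstein--Uhlenbeck process: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fractional Ornstein--Uhlenbeck process with Hurst index $H\in(0,\frac12)$ and
drift parameter $\theta$ is observed at about $n^m$ points with step $n^{-1}$.
Kubilius, Mishura, Ralchenko and Seleznjev stated that the least squares
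estimator is strongly consistent when $\theta>0$, $m>1$, and consistent when
$\theta<0$, $m>\frac1{2H}$. We prove the first statement in a few lines, with an
exponentially small remainder around an explicit bias. The proof uses neither a
modulus of continuity nor the limit of the denominator. We show that the second
statement is false: for all $\theta<0$ and $m>1$ the estimator tends to
$-\infty$ at the rate $n^{1-2H}$. The condition $m>\frac1{2H}$ is necessary and
sufficient for consistency at $\theta=0$. A simple transformation of the
estimator is consistent for all $\theta$ and all $m>1$.
\end{abstract}

\section{Introduction}

Fix $H\in(0,\frac12)$, and let $B^H$ be a fractional Brownian motion (fBm), i.e.\
a continuous centered Gaussian process whose covariance is
\[
R(t,s)=\tfrac12\left(|t|^{2H}+|s|^{2H}-|t-s|^{2H}\right).
\]
Our statements depend only on the law of $B^H$, so we may take it to be defined
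on the whole real line. For $x_0,\theta\in\R$, the fractional
Ornstein--Uhlenbeck process is the solution of the Langevin equation
\begin{equation}\label{equation}
X_t=x_0+\theta\int_0^tX_s\,ds+B^H_t,\quad t\ge0.
\end{equation}
Variation of constants gives
\begin{equation}\label{solution}
X_t=x_0e^{\theta t}+\theta e^{\theta t}\int_0^te^{-\theta s}B^H_s\,ds+B^H_t.
\end{equation}
Given a real number $m>1$, put $N=\lfloor n^m\rfloor$ and $T=N/n$. For any
process $W$ write $W_{k,n}=W_{k/n}$ and $\Delta W_{k,n}=W_{k+1,n}-W_{k,n}$. Our
aim is to decide, by the simplest possible means, when the least squares
estimator
\begin{equation}\label{estimator}
\est=\frac{\sumk X_{k,n}\Delta X_{k,n}}{\frac1n\sumk X_{k,n}^2}
\end{equation}
converges to $\theta$ as $n\to\infty$. We set $\est=0$ if the denominator
vanishes.

This question was studied by Kubilius, Mishura, Ralchenko and Seleznjev
\cite{KMRS}. We refer to their statements by the numbers in the arXiv version.
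Their Theorem~5.1 gives strong consistency for $\theta>0$ and $m>1$. Its proof
combines almost sure bounds for the growth and the increments of fBm, fourth
moment calculations for the numerator, a comparison of the denominator with
$\int_0^TX_s^2\,ds$, and L'H\^opital's rule. Their Theorem~5.4 asserts
consistency for $\theta<0$ and $m>\frac1{2H}$. The journal version makes this
assertion for $\theta\le0$.

The non-ergodic case $\theta>0$ has been treated by several other authors. For
continuous observations, the estimator
\[
\frac{X_T^2}{2\int_0^TX_s^2\,ds}
\]
was studied in \cite{BESO} for $H>\frac12$. El Machkouri, Es-Sebaiy and Ouknine
\cite{EEO} gave an elementary proof of its strong consistency for all $H$. For
discrete observations, Es-Sebaiy and Ndiaye \cite{ESN} proved strong consistency
of the least squares estimator for $H>\frac12$. The work closest to ours, apart
from \cite{KMRS}, is that of Es-Sebaiy, Alazemi and Al-Foraih \cite{EAA}, who
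extended this result to a class of Gaussian noises $G$ containing every fBm, with
$x_0=0$. Their theorem, as restated in \cite[Theorem~6.2]{AAE} and
\cite[Theorem~2.5]{Lu}, assumes H\"older continuity of $G$, polynomial growth of
its variance, and a bound on
\[
\E\Bigl(\int_{t_{i-1}}^{t_i}e^{-\theta s}\,dG_s\Bigr)^2
\]
over the sampling intervals. The last bound has to be verified by a separate
covariance calculation. Limit distributions for all $H$ are given in
\cite{JPXYY}.

In the ergodic case $\theta<0$, estimators based on the empirical second moment
of $X$ are strongly consistent for all $H$, see \cite{HNZ,KMR}. The case
$\theta=0$ is the fractional unit root problem of Sowell \cite{Sowell}, see also
\cite{BC,WXY}.

We start from the fact that for $\theta\ne0$ one has $X_t=Ze^{\theta t}+Y_t$,
where $Y$ is stationary. The exponential term cancels in
$X_{k+1,n}-e^{\theta/n}X_{k,n}$. Hence, when the denominator is nonzero,
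\begin{equation}\label{key}
\est-n\bigl(e^{\theta/n}-1\bigr)
=n\,\frac{\sumk X_{k,n}\bigl(Y_{k+1,n}-e^{\theta/n}Y_{k,n}\bigr)}
{\sumk X_{k,n}^2}.
\end{equation}
For $\theta>0$ the largest observation is exponentially large, so we can afford
to lose any power of $n$. We therefore keep a single term of the denominator, and
we do not use that the differences in the numerator are small. What is left to
check is that $\E|Y_t|$ is bounded and that $Z\ne0$ a.s. This proves Theorem~5.1
of \cite{KMRS} in full.

Theorem~5.4 of \cite{KMRS} cannot be proved, because it is false for every
$\theta<0$. We show that in this case
\[
n^{2H-1}\,\est\to-\frac{|\theta|^{2H}}{\Gamma(2H+1)}\quad\text{in probability},
\]
and we locate the error. We know of no earlier correction. We also prove the part
of the assertion that is true, namely the case $\theta=0$, and give a modified
estimator that is consistent for all $\theta$.

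The individual tools are not new. For $\theta<0$, $Y$ is the stationary solution
of \cite{CKM}. For $\theta>0$ it is the analogue of the anticausal solution of an
explosive autoregression (see, e.g., \cite{BFH}), and $Z$ is the limit of
$e^{-\theta t}X_t$ used in \cite{BESO,EEO,KMRS}. Centering at the exact
autoregressive coefficient, as in \eqref{key}, is standard, cf.\
\cite{EAA,ESN}. For $\theta\le0$ we use the summation identity familiar from unit
root theory \cite{BC,Sowell}, and our limit law at $\theta=0$ is a version of
Sowell's. The simplification lies in the crude estimate of \eqref{key} described
above. None of the cited results is used in the proofs.

The plan is the following. Section~\ref{s2} gives the representation of $X$.
Sections~\ref{s3} and~\ref{s4} treat the numerator and the denominator for
$\theta\le0$. The main theorems are proved in Section~\ref{s5}. Section~\ref{s6}
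supplies two laws of large numbers, and Section~\ref{s7} compares the results
with the simulations of \cite{KMRS}. The whole proof for $\theta>0$ consists of
Lemma~\ref{rep} and Theorem~\ref{positive}.

\section{Representation of the fractional Ornstein--Uhlenbeck process}\label{s2}

Below, $C$ stands for constants that do not depend on $n$, $k$ or $t$, and $U,V$
are independent standard exponential random variables.

\begin{lemma}\label{rep}
Let $\theta\ne0$. Then
\[
Y_t=\int_0^\infty e^{-u}\bigl(B^H_t-B^H_{t+u/\theta}\bigr)\,du,\quad t\ge0,
\]
is a centered stationary Gaussian process with variance
$v=\frac12\Gamma(2H+1)|\theta|^{-2H}$, and
\begin{equation}\label{decomp}
X_t=Ze^{\theta t}+Y_t,\qquad\text{where } Z=x_0-Y_0\ne0\ \text{ a.s.}
\end{equation}
\end{lemma}

\begin{proof}
The increment in the integrand has $L^2$ norm $|u/\theta|^H$, so the integral
converges absolutely, both a.s.\ and in $L^2$. Thus $Y$ is centered Gaussian. It
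is stationary because $B^H$ has stationary increments. The substitution
$s=t+u/\theta$ gives
\[
Y_t=B^H_t-\theta e^{\theta t}\int_t^{\pm\infty}e^{-\theta s}B^H_s\,ds
=B^H_t+e^{\theta t}Y_0+\theta e^{\theta t}\int_0^te^{-\theta s}B^H_s\,ds,
\]
where $\pm$ is the sign of $\theta$. Subtracting this from \eqref{solution}, we
get $X_t-Y_t=Ze^{\theta t}$. Since $|U-V|$ is again standard exponential,
\[
\E Y_0^2=|\theta|^{-2H}\,\E R(U,V)=\tfrac12|\theta|^{-2H}\,\E U^{2H}=v>0.
\]
So $Z$ is a nondegenerate Gaussian variable, and $Z\ne0$ a.s.
\end{proof}

\section{The numerator of the estimator}\label{s3}

For $\theta\le0$ the numerator is governed by the squared increments of the
noise. The drift does not appear in its leading term.

\begin{lemma}\label{num}
Let $\theta\le0$ and $m>1$. Then
\[
A_n:=\frac{n^{2H}}N\sumk X_{k,n}\Delta X_{k,n}\to-\frac12
\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
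Summing the identity $2x(y-x)=y^2-x^2-(y-x)^2$, we obtain
\begin{equation}\label{parts}
2A_n=\frac{n^{2H}}N\bigl(X_T^2-x_0^2\bigr)
-\frac{n^{2H}}N\sumk(\Delta X_{k,n})^2.
\end{equation}
For $\theta<0$ we have $\E X_t^2\le C$ by \eqref{decomp}, and for $\theta=0$ we
have $\E X_t^2=x_0^2+t^{2H}$. So the first term on the right has $L^1$ norm at
most $C(n^{2H}+N^{2H})/N$, which tends to $0$.

By \eqref{equation},
$\Delta X_{k,n}-\Delta B^H_{k,n}=\theta\int_{k/n}^{(k+1)/n}X_s\,ds$. This
vanishes for $\theta=0$ and has $L^2$ norm at most $C/n$ for $\theta<0$. Hence
\[
\E\,\frac{n^{2H}}N\sumk\bigl(\Delta X_{k,n}-\Delta B^H_{k,n}\bigr)^2
\le Cn^{2H-2}\to0.
\]
By Lemma~\ref{lln}$(i)$, $\frac{n^{2H}}N\sumk(\Delta B^H_{k,n})^2\to1$ in
probability. The triangle inequality in $\R^N$ shows that the same holds with $X$
in place of $B^H$. Now \eqref{parts} gives the claim.
\end{proof}

\section{How the denominator behaves}\label{s4}

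\begin{lemma}\label{den}
Let $m>1$ and $D_n=\frac1N\sumk X_{k,n}^2$.
\begin{itemize}
\item[$(i)$] If $\theta<0$, then $D_n\to v$ in probability.
\item[$(ii)$] If $\theta=0$, then $T^{-2H}D_n\to\int_0^1(B^H_s)^2\,ds$ in law,
and the limit is a.s.\ positive.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ By \eqref{decomp},
\[
\frac1N\sumk(X_{k,n}-Y_{k,n})^2=\frac{Z^2}N\sumk e^{2\theta k/n}
\le\frac{Z^2}N\Bigl(1+\frac n{2|\theta|}\Bigr)\to0.
\]
It remains to apply Lemma~\ref{lln}$(ii)$ and the triangle inequality in $\R^N$.

$(ii)$ Here $X=x_0+B^H$. By self-similarity, $T^{-2H}D_n$ has the same law as
\[
\frac1N\sumk\bigl(x_0T^{-H}+B^H_{k/N}\bigr)^2.
\]
Since $B^H$ is continuous, these sums converge a.s.\ to $\int_0^1(B^H_s)^2\,ds$.
The integral is positive because $B^H_1\ne0$ a.s.
\end{proof}

\section{Main results on consistency}\label{s5}

We take the cases $\theta>0$, $\theta<0$ and $\theta=0$ in turn. The first one
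needs only Lemma~\ref{rep}.

\begin{theorem}\label{positive}
For all $\theta>0$ and $m>1$ the estimator $\est$ is strongly consistent. More
precisely, with probability $1$,
\begin{equation}\label{rate}
\est=n\bigl(e^{\theta/n}-1\bigr)+o\bigl(n^{m+3}e^{-\theta n^{m-1}}\bigr),
\end{equation}
and so $n\bigl(\est-\theta\bigr)\to\theta^2/2$.
\end{theorem}

\begin{proof}
Put $S_n=\sum_{k=0}^N|Y_{k,n}|$ and $M_n=\max_{0\le k<N}|X_{k,n}|$. Since
$\E S_n\le2n^m\sqrt v$, the series $\sum_nn^{-m-2}S_n$ has finite expectation.
Hence $S_n=o(n^{m+2})$ a.s. By \eqref{decomp}, a.s.\ for all large $n$,
\[
M_n\ge|X_{N-1,n}|\ge|Z|e^{\theta(n^{m-1}-2)}-S_n
\ge\tfrac12|Z|e^{\theta(n^{m-1}-2)}>0.
\]
In \eqref{key}, the sum in the numerator is at most $(1+e^\theta)M_nS_n$ in
absolute value, and the denominator is at least $M_n^2$. Therefore
\[
\abs{\est-n\bigl(e^{\theta/n}-1\bigr)}\le(1+e^\theta)\frac{nS_n}{M_n}
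=o\bigl(n^{m+3}e^{-\theta n^{m-1}}\bigr)\quad\text{a.s.}
\]
Finally, $n(e^{\theta/n}-1)=\theta+\frac{\theta^2}{2n}+O(n^{-2})$.
\end{proof}

\begin{rem}
The proof is not tied to fBm or to this grid. Let $\theta>0$, and replace $B^H$
by any continuous process $G$ such that $G_0=0$,
$\E|G_t|\le C(1+t)^\gamma$ for some $\gamma\ge0$, and
$Z=x_0+\theta\int_0^\infty e^{-\theta s}G_s\,ds\ne0$ a.s. Observe $X$ at the
points $k\Delta_N$, $0\le k\le N$, where $\Delta_N\to0$ and
$N\Delta_N/\log N\to\infty$. Then \eqref{decomp} holds with
$\E|Y_t|\le C(1+t)^\gamma$, so
$\sum_{k\le N}|Y_{k\Delta_N}|=o(N^{\gamma+3})$ a.s. Also $\Delta_N^{-1}\le N$ for
large $N$, while $e^{\theta N\Delta_N}$ grows faster than every power of $N$. The
same two inequalities therefore give strong consistency. In particular, this
covers every $H\in(0,1)$ and the sampling schemes of \cite{EAA,ESN}, in which
$N\Delta_N^{1+\alpha}\to\infty$ for some $\alpha>0$.
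\end{rem}

For $\theta\le0$ we rewrite \eqref{estimator} as
\begin{equation}\label{ratio}
\est=n^{1-2H}\frac{A_n}{D_n}.
\end{equation}

\begin{theorem}\label{negative}
For all $\theta<0$ and $m>1$,
\[
n^{2H-1}\,\est\to-\frac{|\theta|^{2H}}{\Gamma(2H+1)}\quad\text{in probability.}
\]
In particular, $\est\to-\infty$ in probability, so the estimator is not
consistent.
\end{theorem}

\begin{proof}
By Lemmas~\ref{num} and~\ref{den}$(i)$, $A_n/D_n\to-\frac1{2v}$ in probability.
Substitute this into \eqref{ratio} and recall that $1-2H>0$.
\end{proof}

\begin{rem}
Theorem~\ref{negative} contradicts Theorem~5.4 of \cite{KMRS}. The error lies in
the proofs of Lemmas~5.2 and~5.3 of that paper. There the variance of
$\int_0^TX_s\,ds$ is bounded from below by the variance of $\int_0^TB^H_s\,ds$,
which has order $T^{2H+2}$, and the same is done for the corresponding sums. The
other terms coming from \eqref{solution} are dropped on the grounds that
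$R\ge0$. But the cross terms carry the factor $\theta<0$. In fact, by
\eqref{equation},
\[
\theta\int_0^TX_s\,ds=X_T-x_0-B^H_T,
\]
and $\E X_T^2\le C$. So the variance of $\int_0^TX_s\,ds$ is asymptotic to
$\theta^{-2}T^{2H}$. For $\theta=0$ there are no cross terms, and this objection
does not arise.
\end{rem}

\begin{theorem}\label{zero}
For $\theta=0$ and all $m>1$,
\[
n^{2Hm-1}\,\est\to-\Bigl(2\int_0^1(B^H_s)^2\,ds\Bigr)^{-1}\quad\text{in law.}
\]
Consequently, $\est$ is consistent if and only if $m>\frac1{2H}$.
\end{theorem}

\begin{proof}
By \eqref{ratio}, $n^{-1}N^{2H}\est=A_n/(T^{-2H}D_n)$, and $N\sim n^m$. The
convergence follows from Lemmas~\ref{num} and~\ref{den}$(ii)$ and Slutsky's
theorem. The limit is a.s.\ finite and nonzero, so $\est\to0$ in probability
exactly when $2Hm-1>0$.
\end{proof}

If $H$ is known, the drift can still be recovered from $\est$, whatever its sign.

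\begin{corollary}
For all $\theta\in\R$ and $m>1$ the following estimator is consistent:
\[
\widetilde\theta_n(m)=
\begin{cases}
\est,&\text{if }\est\ge0,\\[1mm]
-\bigl(\Gamma(2H+1)\,n^{2H-1}\,|\est|\bigr)^{\frac1{2H}},&\text{if }\est<0.
\end{cases}
\]
\end{corollary}

\begin{proof}
For $\theta\ne0$ this is immediate from Theorems~\ref{positive}
and~\ref{negative}. For $\theta=0$, Theorem~\ref{zero} gives
$\P\{\est<0\}\to1$ and
$n^{2H-1}\est=n^{-2H(m-1)}\cdot n^{2Hm-1}\est\to0$ in probability.
\end{proof}

\section{Auxiliary results}\label{s6}

It remains to prove the two laws of large numbers used in Sections~\ref{s3}
and~\ref{s4}. Both are well known, and one variance estimate gives them together.

\begin{lemma}\label{lln}
Let $m>1$. The following limits hold in $L^2$:
\[
(i)\quad\frac{n^{2H}}N\sumk(\Delta B^H_{k,n})^2\to1;\qquad
(ii)\quad\frac1N\sumk Y_{k,n}^2\to v\quad(\theta\ne0).
\]
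\end{lemma}

\begin{proof}
Each expression has the form $\frac1N\sumk\xi_k^2$, where $(\xi_k)$ is a centered
Gaussian vector with $\E\xi_j\xi_k=c(|j-k|h)$. In case $(i)$, $h=1$ and
\[
c(t)=\tfrac12\bigl(|t+1|^{2H}+|t-1|^{2H}-2t^{2H}\bigr).
\]
In case $(ii)$, $h=\frac1n$ and, by the definition of $Y$,
\begin{equation}\label{cov}
c(t)=\E Y_0Y_t=\tfrac12\E\Bigl(\abs{t+\tfrac V\theta}^{2H}
+\abs{t-\tfrac U\theta}^{2H}-\abs{t+\tfrac{V-U}\theta}^{2H}-t^{2H}\Bigr).
\end{equation}
In both cases $Nh\to\infty$, $|c(t)|\le c(0)$, and the mean $c(0)$ of the
expression is the claimed limit.

For $y\ge0$ the number $y^{2H}$ lies between $y$ and $1$. Taking $y=|1+x/t|$, we
get
\[
\abs{|t+x|^{2H}-t^{2H}}\le t^{2H-1}|x|,\qquad t>0,\ x\in\R.
\]
Hence $|c(t)|\le Ct^{2H-1}$ in both cases. For centered jointly Gaussian
variables, $\operatorname{Cov}(\xi_j^2,\xi_k^2)=2(\E\xi_j\xi_k)^2$. Separating
the terms with $kh\le L$ from the rest, we obtain for any $L>0$
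\[
\operatorname{Var}\Bigl(\frac1N\sumk\xi_k^2\Bigr)\le\frac4N\sumk c(kh)^2
\le4c(0)^2\Bigl(\frac L{Nh}+\frac1N\Bigr)+CL^{4H-2}.
\]
Let $n\to\infty$ and then $L\to\infty$.
\end{proof}

\section{Comparison with simulations}\label{s7}

This section is only an illustration. The simulated means are taken from
\cite[Tables~1 and~4]{KMRS} and rounded.

For $\theta=2$, the values reported there hardly depend on $H$ or $m$.
Formula~\eqref{rate} explains why: up to an exponentially small error, the
estimator equals the nonrandom number $n(e^{\theta/n}-1)$. See Table~\ref{t1}.

\begin{table}[ht]
\centering\small
\caption{$\theta=2$, $H=0.25$, $m=2$.}\label{t1}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$n$&5&10&50&100&500&1000\\\hline
simulated mean&2.4577&2.2128&2.0395&2.0191&2.0030&2.0010\\\hline
$\vphantom{\Big|}n(e^{2/n}-1)$&2.4591&2.2140&2.0405&2.0201&2.0040&2.0020\\\hline
\end{tabular}
\end{table}

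For $\theta=-3$ and $H=0.45$, Theorem~\ref{negative} gives divergence at the rate
$n^{0.1}$. This is hard to detect in the simulated range $n\le10$.
Table~\ref{t2} compares the simulated means with $n(c(1/n)/v-1)$, where $c$ is
given by \eqref{cov}. This number is the ratio of the expected numerator to the
expected denominator of \eqref{estimator} when $X$ is replaced by $Y$. Both rows
pass through the true value $-3$ between $n=8$ and $n=10$.

\begin{table}[ht]
\centering\small
\caption{$\theta=-3$, $H=0.45$, $m=4$.}\label{t2}
\begin{tabular}{|c|c|c|c|c|c|c|c|}\hline
$n$&2&4&6&8&10&100&1000\\\hline
simulated mean&$-1.51$&$-2.41$&$-2.71$&$-2.95$&$-3.12$&&\\\hline
$\vphantom{\Big|}n(c(1/n)/v-1)$&$-1.67$&$-2.37$&$-2.73$&$-2.96$&$-3.12$&$-4.39$&$-5.57$\\\hline
\end{tabular}
\end{table}

\end{document}
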